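# More Shocks than Variables: A Sharp Identification Threshold for Structural Vector Autoregressions with Mean Independent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study shows that the second- to fourth-order moments of mean independent shocks identify a structural vector autoregression even if it has far more shocks than variables. With $n$ variables, almost every model with up to $n^2/\sqrt{12}-O(n)$ shocks is globally identified up to sign and permutation. No shock has to be skewed, and the co-movement of the volatilities is unknown. The constant $1/\sqrt{12}$ is sharp. For every $n\ge3$, at least $2n-3$ shocks can be identified. The results allow for an additional block of Gaussian shocks, whose admissible size is also determined asymptotically.

## 1 Introduction

Statistical identification of a structural vector autoregression (SVAR) usually rests on two assumptions: the shocks are independent, and there are as many shocks as variables. The first excludes common volatility (Montiel Olea, Plagborg-Møller and Qian, 2022). The second ties the number of forces driving the economy to the number of series chosen by the researcher.

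Keweloh (2023, Proposition 1) relaxes the first assumption to mean independence and uses the implied moment conditions of orders two to four. In that proposition, skewed shocks are identified, shocks without skewness are additionally required to be independent, and shocks with neither skewness nor excess kurtosis are identified up to a rotation. Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025) dispense with independence for generic parameter values. All of these results need an invertible impact matrix.

This study removes both assumptions at once, for generic parameter values, and uses the same moments. A system with $n$ variables identifies the impact of $n^2/\sqrt{12}-O(n)$ mean independent shocks, whether or not they are skewed. Once the number of shocks exceeds $n^2/\sqrt{12}$ by a term of order $n^{5/3}$, identification fails for almost all parameter values. The gain already appears in small systems: four variables identify five shocks, and six variables identify nine.

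Section 2 sets up the model. Section 3 states the results and compares them with the literature. Section 4 concludes, and the Appendix contains the proofs.

## 2 Overview: SVAR with more shocks than variables

Let the $n$ variables $\mathbf y_t$ follow

$$
\mathbf y_t=\nu+A_1\mathbf y_{t-1}+\dots+A_p\mathbf y_{t-p}+u_t,\qquad u_t=B_0\varepsilon_t+G_0\eta_t ,
$$

where $B_0$ is $n\times m$ and $G_0$ is $n\times g$, with $0\le g\le n$. The $m$ shocks in $\varepsilon_t$ have unit variances and finite fourth moments, and they are mutually mean independent:

$$
E[\varepsilon_{jt}\mid\varepsilon_{-jt}]=0,\qquad j=1,\dots,m .
$$

The vector $\eta_t$ is standard normal and independent of $\varepsilon_t$. It may be absent. As usual, the reduced form shocks $u_t$ are treated as observed.

If $m+g>n$, the realized shocks cannot be obtained by inverting the impact matrix. The matrix $B_0$ nevertheless determines, together with the reduced form, the impulse responses and variance contributions of $\varepsilon_t$.

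## 3 Non-Gaussian SVAR

### 3.1 Intuition

With an invertible impact matrix, the covariance matrix leaves only a rotation to be found. With more shocks than variables this reduction is unavailable, and the columns have to be recovered from the higher moments directly.

If the shocks are symmetric, third moments vanish. There are about $n^4/24$ fourth moments. Mean independence leaves the roughly $m^2/2$ moments $E[\varepsilon_{jt}^2\varepsilon_{kt}^2]$ unknown. The two numbers agree at $m=n^2/\sqrt{12}$.

This count is not a proof. The corresponding count fails for some sums of fourth powers (Alexander and Hirschowitz, 1995), and it says nothing about global uniqueness. In the other direction, a surplus of nuisance parameters does not by itself prevent identification of $B_0$. The propositions below show that the count gives the correct threshold in both directions.

### 3.2 Identification

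Define the skewness vector $\gamma$ and the symmetric cokurtosis matrix $M$ by

$$
\gamma_j=E[\varepsilon_{jt}^3],\qquad M_{jj}=E[\varepsilon_{jt}^4]-3,\qquad M_{jk}=3\big(E[\varepsilon_{jt}^2\varepsilon_{kt}^2]-1\big)\quad(j\ne k).
$$

For $x\in\mathbb R^n$, let $l_j(x)=(B^\top x)_j$ and $h_a(x)=(G^\top x)_a$, and let $\kappa_d(x)$ be the $d$-th cumulant of $x^\top u_t$. Under mean independence, a product moment vanishes whenever some shock enters it exactly once. The true parameter $\theta_0=(B_0,G_0,\gamma_0,M_0)$ therefore satisfies the polynomial identities

$$
\kappa_2=\sum_{j=1}^m l_j^2+\sum_{a=1}^g h_a^2,\qquad
\kappa_3=\sum_{j=1}^m\gamma_jl_j^3,\qquad
\kappa_4=\sum_{j,k=1}^mM_{jk}\,l_j^2l_k^2 . \tag{1}
$$

A *solution* is any real $(B,G,\gamma,M)$ of the same dimensions that satisfies (1). Zero columns are allowed, so models with fewer shocks are among the candidates. For $m=n$ and $g=0$, an invertible $B$ belongs to a solution exactly when $B^{-1}u_t$ satisfies the moment conditions of Keweloh (2023). "Almost all" refers to Lebesgue measure.

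**Proposition 1.** *There is an absolute constant $c$ with the following property. Let $n\ge3$ and*

$$
1\le m\le\max\Big\{2n-3,\ \frac{n^2}{\sqrt{12}}-cn\Big\},\qquad m\le\binom{n-g}{2}. \tag{2}
$$

1. *For almost all $(B_0,G_0,M_0)$ and every $\gamma_0$, each solution has $B=B_0P$ for a sign-permutation matrix $P$. After the corresponding relabeling, $\gamma=\gamma_0$ and $M=M_0$.*
2. *For the same parameter values, each solution has $G=G_0Q$ for an orthogonal matrix $Q$.*
3. *For almost all $(B_0,G_0)$ the following holds. If $M_0$ is diagonal and nonsingular, as it is for independent shocks with non-zero excess kurtosis, then each solution sufficiently close to $\theta_0$ has $B=B_0$. The same is true if $M_0=M_1+\tau I$, for every symmetric $M_1$ and all but finitely many $\tau$.*

*Proof.* See Appendices A.1 to A.5. The main step shows that $\kappa_4$ determines the directions of the columns of $B_0$ up to finitely many possibilities. The covariance matrix then selects one of them and fixes the scales. ∎

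For $g=0$, the second inequality in (2) follows from the first. The first statement covers $\gamma_0=0$. For example, if $\varepsilon_{jt}=\sigma_{jt}z_{jt}$ with a standard normal vector $z_t$ independent of the volatilities, then $M_0=3\operatorname{Var}(\sigma_{1t}^2,\dots,\sigma_{mt}^2)$, and these matrices fill a set with non-empty interior.

The closest results concern square systems. Mesters and Zwiernik (2024, Theorem 5.10) identify an invertible impact matrix from $\kappa_4$ under an explicit genericity condition. Ribot, Seigal and Zwiernik (2025) obtain generic identification under pairwise mean independence. Jiang (2025) allows rectangular matrices of full column rank, and Mesters et al. (2026) study recursive systems under one-sided mean independence.

For independent shocks, identification with $m>n$ is well established (Eriksson and Koivunen, 2004; De Lathauwer, Castaing and Cardoso, 2007; Bonhomme and Robin, 2009; Wang and Seigal, 2026). There, $M$ is known to be diagonal. Under mean independence, Chiantini, Ottaviani and Vannieuwenhoven (2017, Theorem 1.1) can be applied to $\kappa_3$. This reaches about $n^2/6$ shocks and requires all of them to be skewed. Proposition 1 raises the constant from $1/6$ to $1/\sqrt{12}$ and needs no skewness. For symmetric shocks with unknown $M$, I know of no earlier result that uses these moments and allows $m>n$.

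The global statements are generic, so they do not replace the explicit conditions available for square systems. Some exceptional set is unavoidable. If two shocks are independent and uniformly distributed, their normalized sum and difference are again mean independent, as noted by Ribot, Seigal and Zwiernik (2025). This example is also an exception to the second statement of Proposition 1 in Keweloh (2023). For exactly independent shocks, I claim only the local result in the third statement.

### 3.3 Limits of identification

Call $(\gamma,M)$ *feasible* if some vector of mean independent shocks with unit variances has these moments. For every $\gamma$, the feasible matrices $M$ form a convex set with non-empty interior (Appendix A.6).

**Proposition 2.** *There is an absolute constant $c'$ with the following property. Suppose that*

$$
m\ge\frac{n^2}{\sqrt{12}}+c'n^{5/3}\qquad\text{or}\qquad m>\binom{n-g+1}{2}.
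$$

*Then, for every $\gamma_0$ and almost all $(B_0,G_0,M_0)$ with $(\gamma_0,M_0)$ feasible, there is a continuum of solutions with feasible $(\gamma,M)$ and distinct matrices $B$.*

*Proof.* See Appendix A.6. ∎

Both bounds in (2) are thus asymptotically sharp. If $m/n^2\to\alpha$ and $g/n\to\rho$, then for large $n$ the impact matrix $B_0$ is generically identified by (1) when

$$
\alpha<\min\Big\{\frac1{\sqrt{12}},\ \frac{(1-\rho)^2}{2}\Big\},
$$

and generically unidentified when the reverse strict inequality holds.

## 4 Conclusion

Generic identification from moments up to order four requires neither independent shocks nor an invertible impact matrix. Under mean independence, the largest identifiable number of shocks is $(1+o(1))\,n^2/\sqrt{12}$. The exact number for a given $n$ and an explicit description of the exceptional parameter values remain open.

## A Proofs

### A.1 Notation and the main lemma

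The arguments are algebraic, and the letters $t,u,y,p$ are reused. Vector spaces are complex unless stated otherwise. A property holds for a *general* point if it holds on a dense Zariski open set. A property of general points of $\mathbb C^N$ holds for almost all points of $\mathbb R^N$. Linear independence is an open condition, so one example establishes it for general points.

Let $R_d=R_d(x)$ be the space of forms of degree $d$ in $x_1,\dots,x_n$. A product of subspaces denotes the span of the products. For a list $l=(l_1,\dots,l_m)$ of linear forms, put

$$
U(l)=\operatorname{span}\{l_j^2\},\qquad W(l)=\operatorname{span}\{l_j^2l_k^2\}.
$$

Call $l$ *regular* if the $\binom m2+mn$ quartics

$$
l_j^2l_k^2\quad(j<k),\qquad l_j^3x_s\quad(j\le m,\ s\le n) \tag{3}
$$

are linearly independent. Call $(n,m)$ regular if some list, and hence a general list, is regular. Sublists of regular lists are regular.

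**Lemma 1.** *There is a constant $c$ such that $(n,m)$ is regular whenever $n\ge3$ and $m\le\max\{2n-3,\ n^2/\sqrt{12}-cn\}$.*

The proof occupies A.2 to A.4. It places most of the forms in a subspace and uses induction on $n$, as in the Horace method of Alexander and Hirschowitz (1995). Steps of three variables were used for cubics by Brambilla and Ottaviani (2008).

The identity

$$
(v-w)^4=6v^2w^2+v^3(v-4w)+w^3(w-4v) \tag{4}
$$

shows that a product $l_j^2l_k^2$ in (3) may be replaced by $(l_j-l_k)^4$.

### A.2 The bound $2n-3$

The list $(x_1,x_2,x_3)$ is regular for $n=3$. Suppose that $(n,m)$ is regular, with $n\ge3$ and $m=2n-3$. Take general $l_1,\dots,l_m,v\in R_1(x)$. Add a variable $y$ and the two forms $w_1=y$ and $w_2=y+v$. By (4), replace $w_1^2w_2^2$ by $v^4$.

The old quartics (3) span a space of dimension $(2n-3)(2n-2)<\binom{n+3}4$. Fourth powers span $R_4(x)$, so $v^4$ lies outside this space. It remains to show that the other new quartics are independent modulo $R_4(x)$, that is, that their $y$-derivatives are independent.

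One example suffices. Take $v=x_n$, and take the $l_j$ in $x_1,\dots,x_{n-1}$ with independent squares, which is possible because $m\le\binom n2$. Their cubes are then independent too, as one sees by differentiating in a general direction. In the coordinates $w_1,w_2,x_1,\dots,x_{n-1}$, the derivatives are

$$
l_j^3;\qquad 2w_il_j^2;\qquad 3w_i^2x_s\ \ (s<n);\qquad 4w_1^3,\ \ w_1^3+3w_1^2w_2,\ \ 3w_1w_2^2+w_2^3,\ \ 4w_2^3 .
$$

Each of the four groups is independent, and the groups have different degrees in $(w_1,w_2)$. Hence $(n+1,m+2)$ is regular.

### A.3 A rank inequality

In A.3 and A.4, $n$ is sufficiently large and all implied constants are absolute. Put

$$
p=\lfloor(\sqrt3-1)n\rfloor,\qquad r=n+p,\qquad m_*=\frac3r\binom n3=\frac{n^2}{\sqrt{12}}+O(n).
$$

Let $Y=\mathbb C^3$. Choose general planes $Y_1,\dots,Y_p$ and general lines $Y_{p+1},\dots,Y_n$ through the origin of $Y$. Their dimensions add up to $r$. Any three of them span $Y$, and no line is contained in three of them. The letter $\mu$ ranges over the three-element subsets of $\{1,\dots,n\}$.

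**Lemma 2.** *For all subspaces $Y_t'\subseteq Y_t$,*

$$
\psi(Y'):=\sum_\mu\dim\Big(\sum_{t\in\mu}Y'_t\Big)-m_*\sum_t\dim Y_t'\ \ge\ 0 .
$$

*Proof.* We use the device behind the Harder–Narasimhan filtration. The dimension formula for sums and intersections gives

$$
\psi(Y'+Y'')+\psi(Y'\cap Y'')\le\psi(Y')+\psi(Y''),
$$

with both operations taken componentwise. Sums of minimizers of $\psi$ are therefore minimizers, and there is a unique largest minimizer $Y'$.

By Chevalley's theorem, its dimension vector is a constructible function of $(Y_1,\dots,Y_n)$. It is thus constant on a dense open set. This constant vector is invariant under permutations of the planes and of the lines. So $\dim Y'_t=e$ for $t\le p$ and $\dim Y_t'=e'$ for $t>p$. Let $a=\sum_t\dim Y'_t$. There are three cases.

If $(e,e')$ is $(0,0)$ or $(2,1)$, then $\psi(Y')=0$.

Suppose that $e\le1$ and $(e,e')\ne(0,0)$. Then $a\ge n/4$, and the non-zero $Y'_t$ are lines. At most $n/2$ pairs of these lines coincide, which affects $O(n^2)$ triples. In any other triple, $k\le3$ distinct lines span a space of dimension at least $\min\{k,2\}\ge2k/3$. The first sum in $\psi$ is therefore at least

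$$
\frac23\,a\binom{n-1}2-O(n^2)=a\Big(\frac{n^2}3-O(n)\Big)>m_*a .
$$

Finally, let $(e,e')=(2,0)$. A triple contributes $0$, $2$ or $3$ according to whether it contains no plane, one plane or several planes. The share of lines tends to $2-\sqrt3$, so

$$
\psi(Y')\Big/\binom n3\ \longrightarrow\ 3-3(2-\sqrt3)^2-(6-2\sqrt3)=14\sqrt3-24>0 .
$$

In every case the minimum of $\psi$ is non-negative. ∎

Define

$$
L=\bigoplus_tY_t\subseteq Y^n,\qquad L^+=L\oplus\{(y,\dots,y):y\in Y\},\qquad \phi_\mu(\xi)=\sum_{t\in\mu}\xi_t .
$$

The sum defining $L^+$ is direct because $\bigcap_tY_t=0$. Hence $\dim L^+=r+3$.

**Lemma 3.** *There is a constant $c_1$ such that every subspace $L'\subseteq L^+$ satisfies*

$$
f(L'):=\sum_\mu\dim\phi_\mu(L')\ \ge\ (m_*-c_1n)\dim L' .
$$

*Proof.* Let $a=\dim L'$.

*Case $a>r/60$.* For a subspace $K\subseteq L$, put

$$
K_{[t]}=\{\xi_t:\ \xi\in K,\ \xi_1=\dots=\xi_{t-1}=0\}\subseteq Y_t .
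$$

Then $\sum_t\dim K_{[t]}=\dim K$. Take $K=L'\cap L$, which has dimension at least $a-3$.

For a pair $\{s,u\}$, the subspace $K'=\{\xi\in K:\xi_s+\xi_u=0\}$ has codimension at most three in $K$. Hence $K'_{[t]}=K_{[t]}$ for all but at most three indices $t$. Moreover, $K'_{[t]}\subseteq\phi_{\{s,t,u\}}(L')$ for $t\notin\{s,u\}$. Apart from at most $3\binom n2$ triples, we therefore have $\phi_\mu(L')\supseteq\sum_{t\in\mu}K_{[t]}$. Lemma 2 gives

$$
f(L')\ge m_*(a-3)-9\binom n2=m_*a-O(n^2).
$$

This proves the claim, since $a>n/60$.

*Case $a\le r/60$.* Let $J$ be the set of indices $t$ such that $\xi_t\ne0$ for some $\xi\in L'$. If $|J|\le n/5$, the triples with exactly one index in $J$ give

$$
f(L')\ge a\binom{n-|J|}2\ge a\big(0.32\,n^2-O(n)\big)\ge m_*a .
$$

If $|J|>n/5$, choose $\xi\in L'$ with $\xi_t\neq0$ for all $t\in J$. Four vectors whose four triple sums vanish are all zero. So every four-element set meeting $J$ contains a triple with $\phi_\mu(\xi)\ne0$. At least one fifth of the four-element sets meet $J$, and each triple lies in $n-3$ four-element sets. Thus

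$$
f(L')\ge\frac1{5(n-3)}\binom n4=\frac1{20}\binom n3=\frac{m_*r}{60}\ge m_*a .\qquad∎
$$

The observation on four vectors also shows that $\phi=(\phi_\mu)_\mu$ is injective. Let $E=\phi(L^+)\subseteq\bigoplus_\mu Y$. The torus $(\mathbb C^*)^n$ acts on $\bigoplus_\mu Y$, with $\beta$ multiplying the summand $\mu$ by $\prod_{t\in\mu}\beta_t$.

**Lemma 4.** *There is a constant $c_2\ge0$ such that, for $m\le n^2/\sqrt{12}-c_2n$ and general torus elements $\beta^1,\dots,\beta^m$, the sum $\beta^1E+\dots+\beta^mE$ is direct.*

*Proof.* We adapt the stationarity argument of Blomenhofer and Casarotti (2023, Lemma 3.2), who trace it to Ådlandsvik and Nenashev. They assume an irreducible representation. Here Lemma 3 takes the place of that assumption.

Let $S_j=\sum_{i\le j}\beta^iE$, and let $a_j$ be the general value of $\dim(E\cap S_j)$. This sequence is non-decreasing and bounded by $r+3$. If the sum in the lemma is not direct, then $a_{m-1}\ge1$. Hence $a_j=a_{j+1}=a\ge1$ for some $j\le m+r+1$.

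For general $\beta^1,\dots,\beta^{j+1}$, omitting any one summand then leaves $E\cap S_{j+1}$ unchanged. Exchanging the $\beta^i$ one at a time shows that $K=E\cap S_j$ is the same subspace for all general $j$-tuples.

A translate of a general tuple is general. So $S_j$ contains each translate of $K$ for general tuples. The span $Z$ of all translates is spanned by finitely many of them, and hence $Z\subseteq S_j$ for general tuples. Write $K=\phi(L')$, where $\dim L'=a$. The summands $\mu$ carry distinct characters of the torus, so

$$
Z=\bigoplus_\mu\phi_\mu(L'),\qquad \dim Z=f(L').
$$

Take a general $(j+1)$-tuple. For each $i$, the sum of the $j$ translates other than $\beta^iE$ contains $Z$ and meets $\beta^iE$ in dimension $a$. Adding $\beta^1E,\dots,\beta^jE$ successively to $Z$ thus raises the dimension by at least $r+3-a$ each time. Therefore

$$
j(r+3)\ge\dim S_j\ge f(L')+j(r+3-a).
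$$

This gives $ja\ge f(L')$, and Lemma 3 yields $m+r+1\ge m_*-c_1n$. That is impossible if $c_2$ is large enough. ∎

### A.4 Adding three variables

**Lemma 5.** *If $(n,m)$ is regular and $0\le m\le n^2/\sqrt{12}-c_2n$, then $(n+3,m+r)$ is regular.*

*Proof.* Regard $Y$ as the space of linear forms in three new variables. Choose general $y_t\in Y$ for $t\le n$ and general $y_t'\in Y$ for $t\le p$. Let $Y_t$ be spanned by the one or two vectors with index $t$. Take general forms $l_j=\sum_t\beta^j_tx_t$, and add the $r$ forms

$$
w_t=x_t+y_t\quad(t\le n),\qquad w_t'=x_t+y_t'-\delta x_{t+1}\quad(t\le p).
$$

We say that $w_t$ and $w_t'$ have index $t$. Let $\mathcal N$ be the sum of $R_4(x)$ and the space of quartics in the new variables alone. The old quartics (3) are independent and lie in $\mathcal N$. It suffices to show that the new ones are independent modulo $\mathcal N$ for small $\delta\ne0$.

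Put $z_t=y_t-y_t'$. By (4), we may replace $w_t^2w_t'^2$ by

$$
\frac{(z_t+\delta x_{t+1})^4}{4\delta}\equiv z_t^3x_{t+1}+O(\delta)\pmod{\mathcal N}.
$$

It is now enough to prove independence in the limit $\delta=0$. Let $w,\tilde w$ range over the new forms and $y$ over a basis of $Y$. The limiting family consists of three groups:

- (a) $w^2l_j^2$ and $y\,l_j^3$;
- (b) $w^2\tilde w^2$ for forms of different index, and $w^3x_s$ where $s$ is not the index of $w$;
- (c) $w^3y$, the quartics $w^3x_s$ where $s$ is the index of $w$, and $z_t^3x_{t+1}$ for $t\le p$.

Suppose that a linear combination of these quartics lies in $\mathcal N$.

*Group (a).* Project onto the monomials that contain three distinct $x$-variables and one new variable. They span a copy of $\bigoplus_\mu Y$. The projection annihilates $\mathcal N$ and the groups (b) and (c).

For $w=x_t+v$ with $v\in Y_t$, the quartic $w^2l_j^2$ is sent to $(4/\beta^j_t)\,\beta^j\phi(\xi)$, where $\xi$ has entry $v$ in position $t$ and zeros elsewhere. The quartic $yl_j^3$ is sent to $2\beta^j\phi(y,\dots,y)$. For each $j$, these images form a basis of $\beta^jE$. By Lemma 4, all coefficients in group (a) vanish.

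*Group (b).* Fix $s\ne t$, and consider the monomials whose $x$-variables are exactly $x_s$ and $x_t$. Group (c) does not contribute to them. We may assume that both indices carry two forms, since the other cases give subfamilies. Write these forms as $x_s+v_i$ for $i=1,2$ and $x_t+v_k$ for $k=3,4$. Let $N_{ik}$, $\alpha_i$ and $\alpha_k$ be the coefficients of $(x_s+v_i)^2(x_t+v_k)^2$, $(x_s+v_i)^3x_t$ and $(x_t+v_k)^3x_s$. The terms in $x_s^2x_t$, $x_sx_t^2$ and $x_sx_t$ give

$$
3\sum_i\alpha_iv_i+2\sum_{i,k}N_{ik}v_k=0,\qquad 3\sum_k\alpha_kv_k+2\sum_{i,k}N_{ik}v_i=0,
$$

$$
3\sum_i\alpha_iv_i^2+3\sum_k\alpha_kv_k^2+4\sum_{i,k}N_{ik}v_iv_k=0 .
$$

We check in one example that this system has only the zero solution. Let $v_1,v_2,v_3$ be a basis and $v_4=v_1+v_2-v_3$. Modulo $v_3$ and $v_4$, the first equation gives $\alpha_1=\alpha_2$ and the third gives $\alpha_1=-\alpha_2$. So $\alpha_1=\alpha_2=0$, and by symmetry $\alpha_3=\alpha_4=0$. The four products $v_iv_k$ are independent, so $N=0$. The same then holds for general $v_1,\dots,v_4$.

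*Group (c).* Fix $s$, write $x=x_s$, and consider the monomials whose only $x$-variable is $x$. They come from an expression

$$
(x+v_1)^3q_1+(x+v_2)^3q_2+\zeta z^3x,
$$

in which some terms may be absent. Here $v_1=y_s$, $v_2=y_s'$ and $z=z_{s-1}$ form a basis of $Y$, completed arbitrarily if a term is absent. The $q_i$ are linear forms in $x,v_1,v_2,z$.

The coefficient of $xz^3$ gives $\zeta=0$. Write $q_1=\alpha_0x+\alpha_1v_1+\alpha_2v_2+\alpha_3z$. The coefficients of $xv_1^2z$, $xv_1^2v_2$, $xv_1^3$ and $x^2v_1^2$ give

$$
\alpha_3=\alpha_2=\alpha_0+3\alpha_1=\alpha_0+\alpha_1=0 .
$$

Thus $q_1=0$, and by symmetry $q_2=0$. ∎

*Proof of Lemma 1.* The bound $2n-3$ was shown in A.2. Choose $n_0$ such that Lemma 5 holds and $n^2/\sqrt{12}\ge c_2n$ for all $n\ge n_0$. Put $\omega(n)=n^2/\sqrt{12}-cn$, where $c\ge c_2+2$ is so large that $\omega(n)\le0$ for $n<n_0+3$.

We show that $(n,\max\{0,\lceil\omega(n)\rceil\})$ is regular. This is trivial for $n<n_0+3$. Lemma 5 carries it from $n\ge n_0$ to $n+3$, because

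$$
\omega(n+3)-\omega(n)=\sqrt3\,n+\frac9{\sqrt{12}}-3c\le\sqrt3\,n-1\le r .\qquad∎
$$

### A.5 Proof of Proposition 1

We need the following known facts about squares.

**Lemma 6.** *Let $l$ be a general list of $m\le\binom k2$ forms in $k\ge2$ variables. Then:*

1. *the squares $l_j^2$ are independent;*
2. *if $v^2\in U(l)$, then $v$ is a multiple of some $l_j$;*
3. *$l_jR_1\not\subseteq U(l)$ for every $j$.*

*Proof.* Part 2 is a case of the classical trisecant lemma. It is stated in Wang and Seigal (2026, Theorem 4.1), who credit this range of $m$ to Kileel and Pereira. Since squares span $R_2$ and $m<\dim R_2$, part 1 holds. For part 3, take distinct forms among the $x_s+x_t$ with $s\le t$, omit $x_1+x_2$, and let $l_j=2x_1$. Their squares and $l_jx_2$ are independent, and this is an open condition. ∎

**Step 1: $\kappa_4$ leaves finitely many directions.** Let $\Phi(l,M)=\sum_{j,k}M_{jk}l_j^2l_k^2$, and let $X_m$ be the closure of its image. The domain of $\Phi$ has dimension $mn+\binom m2+m$. The map is invariant under the rescalings

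$$
l_j\mapsto s_jl_j,\qquad M_{jk}\mapsto M_{jk}/(s_j^2s_k^2),\qquad s\in(\mathbb C^*)^m .
$$

Their orbits have dimension $m$ when no $l_j$ is zero. Hence $\dim X_m\le mn+\binom m2$. The differential of $\Phi$ is

$$
(v,N)\mapsto\sum_{j,k}N_{jk}l_j^2l_k^2+4\sum_jl_jv_j\sum_kM_{jk}l_k^2 . \tag{5}
$$

At $M=I$, its image is the span of (3). Lemma 1 therefore gives $\dim X_m=mn+\binom m2>\dim X_{m-1}$.

A general $F\in X_m$ thus has a fibre of dimension $m$ and lies outside $X_{m-1}$. No point of this fibre has a zero form or two proportional forms. Every orbit in the fibre is then dense in one of its irreducible components, so the fibre consists of finitely many orbits.

**Step 2: $\kappa_2$ selects the true directions.** Wang and Seigal (2026, Theorem 2.5) combine the covariance matrix with a span of squares when the shocks are independent. We use a related argument to remove the finite ambiguity.

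Fix a general pair $(\lambda,N)$, and put $F=\Phi(\lambda,N)$. Let the true parameter be a rescaling of this pair, with $l_j^2=d_j\lambda_j^2$, and let $(d,h)$ be general. Then

$$
\kappa_4=F,\qquad\kappa_2=S:=\sum_jd_j\lambda_j^2+\sum_ah_a^2 .
$$

By Step 1, the forms of any solution are rescalings of one of finitely many lists $\tilde\lambda$. These lists do not depend on $(d,h)$. For each of them, let $V(\tilde\lambda)$ be the closure of the set of quadrics $q+\sum_{a\le g}\tilde h_a^2$ with $q\in U(\tilde\lambda)$ and $\tilde h_a\in R_1$. This variety is irreducible.

Put $H=\operatorname{span}\{h_a\}$. By (2), Lemma 6 applies to the images of the $\lambda_j$ in $R_1/H$. The point $S$ is a smooth point of $V(\lambda)$, with tangent space

$$
T=U(\lambda)\oplus HR_1 .
$$

In particular, $\dim V(\lambda)=m+\dim HR_1\ge\dim V(\tilde\lambda)$ for each $\tilde\lambda$.

Suppose that $\tilde\lambda$ gives a solution. Then $V(\tilde\lambda)$ contains the general point $S$ of $V(\lambda)$, so the two varieties coincide. Since $V(\tilde\lambda)$ is invariant under translation by $U(\tilde\lambda)$, we get $\tilde\lambda_j^2\in T$. Reducing modulo $H$, part 2 of Lemma 6 gives $\tilde\lambda_j\in\mathbb C\lambda_i+H$ for some $i$.

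The subspace $H$ is general, of dimension $g\le n-2$. It meets each of the finitely many spaces $\operatorname{span}\{\lambda_i,\tilde\lambda_j\}$ only in zero. Hence $\tilde\lambda_j\in\mathbb C\lambda_i$. No two of the $\tilde\lambda_j$ are proportional, so $\tilde\lambda$ equals $\lambda$ up to order and scale.

**Step 3: scales and Gaussian shocks.** After reordering, a solution satisfies

$$
S=\sum_j\tilde d_j\lambda_j^2+\sum_a\tilde h_a^2 .
$$

Varying $\tilde h_a$ produces curves in $V(\lambda)$ through $S$, so $\tilde h_aR_1\subseteq T$. Suppose that $\tilde h_a\notin H$. By part 2 of Lemma 6, $\tilde h_a$ is then a non-zero multiple of some $\lambda_i$ modulo $H$. This contradicts part 3. Hence all $\tilde h_a$ lie in $H$.

Reducing modulo $H$, part 1 gives $\tilde d=d$. So the forms of the solution are $\pm l_j$, and $GG^\top=G_0G_0^\top$. For real matrices, this means $G=G_0Q$ with $Q$ orthogonal. Regularity gives $M=M_0$. The cubes $l_j^3$ are independent, so $\gamma$ is determined up to the same signs.

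The identification of $B_0$, $G_0G_0^\top$ and $M_0$ did not use $\kappa_3$. The set of complex $(B_0,G_0,M_0)$ at which it fails is constructible. The argument above shows that this set is not dense, so its real points form a null set. This proves Statements 1 and 2.

**Step 4: local identification.** Let $l$ be regular, let $G_0$ have rank $g$, and let $U(l)\cap HR_1=0$. These conditions hold for almost all $(B_0,G_0)$.

If $M_0$ is diagonal and nonsingular, the image of (5) is the span of (3), so (5) has maximal rank. If $M_0=M_1+\tau I$, replace $v$ by $v/\tau$ in (5) and let $\tau\to\infty$. The limit is the differential at $M=I$. Hence some minor of order $mn+\binom m2$ is a non-zero polynomial in $\tau$, and the rank is maximal for all but finitely many $\tau$.

At a point of maximal rank, the constant rank theorem shows that all nearby solutions of the equation for $\kappa_4$ are rescalings. The quadrics of rank $g$ form a manifold whose tangent space at $\sum_ah_a^2$ is $HR_1$. With $q$ ranging over this manifold, the map $(d,q)\mapsto\sum_jd_jl_j^2+q$ is an immersion at the true value, and hence locally injective. The equation for $\kappa_2$ therefore forces $d_j=1$ for all $j$. This proves Statement 3. ∎

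### A.6 Proof of Proposition 2

**Lemma 7.** *There is a constant $c'$ such that $W(l)=R_4$ for a general list of $m\ge n^2/\sqrt{12}+c'n^{5/3}$ forms.*

*Proof.* For bounded $n$, choose $c'$ so large that $U(l)=R_2$. Now let $n$ be large. Split the variables into two halves, and let $m_1=n^2/4+O(n)$ be the number of quadratic monomials within the halves.

We first claim the following. If $U_0$ is spanned by $m_1$ general squares, then every subspace $K\subseteq U_0$ of codimension $d$ satisfies

$$
\dim(R_4/R_2K)\le d^2+n(2d)^{3/2}. \tag{6}
$$

Parametrize $K$ by a subspace of the coefficient space $\mathbb C^{m_1}$. Grassmannians are projective, so the lists for which some $K$ violates (6) form a closed set. One example therefore suffices.

Take the forms $x_s+x_t$ with $s\le t$ in the same half. Then $U_0$ is spanned by the $m_1$ monomials above. Fix a monomial order, and call a monomial of $U_0$ *missing* if it is not the leading monomial of an element of $K$. There are $d$ missing monomials. The left side of (6) is at most the number of quartic monomials all of whose divisors in $U_0$ are missing.

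If such a monomial has even degree in each half, it is a product of two missing monomials. There are at most $d^2$ of these. Otherwise it is a variable times a cubic monomial in one half, all of whose quadratic divisors are missing. Let $A$ be the symmetric zero-one matrix that marks the missing $x_sx_t$. The number of these cubics is at most $\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}\le(2d)^{3/2}$. This proves (6).

Now let $l$ be a general list of length $m\ge m_1$. Put $W=W(l)$ and $D_m=\dim(R_4/W)$, and let $U_0$ be spanned by the first $m_1$ squares. For $v\in R_1$, consider the map

$$
U_0\to R_4/W,\qquad q\mapsto v^2q .
$$

Let $d$ be its largest rank, attained at $v_0$. Appending $v_0$ to the list shows that $D_{m+1}\le D_m-d$.

Let $K$ be the kernel at $v_0$, and let $U_1$ be a complement of $K$ in $U_0$. The rank is constant near $v_0$. For $q\in K$ and $v\in R_1$, there is thus a convergent series $q+sq_1+s^2q_2+\cdots$, with $q_i\in U_1$, whose product with $(v_0+sv)^2$ lies in $W$. The coefficient of $s^2$ gives

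$$
v^2q+2v_0vq_1+v_0^2q_2\in W .
$$

Hence $R_2K\subseteq W+v_0R_1U_1$. Using (6) and $d\le n^2$, we obtain

$$
D_m\le nd+d^2+n(2d)^{3/2}\le5nd^{3/2}.
$$

As long as $D_m>0$, concavity of the cube root yields

$$
D_m^{1/3}-D_{m+1}^{1/3}\ge\frac{d}{3D_m^{2/3}}\ge\frac13(5n)^{-2/3}.
$$

At $m_0=\lfloor n^2/\sqrt{12}-cn\rfloor\ge m_1$, Lemma 1 gives $D_{m_0}=\binom{n+3}4-\binom{m_0+1}2=O(n^3)$. So $D_m$ reaches zero after $O(n^{5/3})$ further steps. ∎

**Feasibility.** Mixtures of distributions preserve mean independence and unit variances, so the feasible set is convex.

Fix $\gamma_0$. Independent shocks with this skewness realize every diagonal $M$ with sufficiently large entries. Next, multiply two of the shocks by a common independent two-valued volatility factor with unit second moment, adjusting their original skewness so that $\gamma_0$ is retained. This gives a feasible $M$ whose only non-zero off-diagonal entries belong to that pair. The feasible matrices for $\gamma_0$ thus affinely span the space of symmetric matrices.

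The boundary of a convex set is null, so almost every feasible $M_0$ is interior to the set of feasible matrices for $\gamma_0$. Every skewness vector occurs, so by convexity $(\gamma_0,M_0)$ is then interior to the whole feasible set. It remains to find a continuous curve of real solutions through $\theta_0$ along which $B$ varies.

**The first bound.** Take $c'\ge2$, so that $mn>\binom{n+1}2+\binom{n+2}3$. Hold $G_0$ and $\gamma_0$ fixed. Near almost every $B_0$, the map $B\mapsto(\kappa_2,\kappa_3)$ has constant rank smaller than $mn$. Its fibre therefore contains a smooth curve through $B_0$.

By Lemma 7, the linear map $M\mapsto\Phi(l,M)$ is onto $R_4$ near almost every $B_0$. Using its pseudoinverse, we can adjust $M$ continuously along the curve, starting from $M_0$, so that $\kappa_4$ stays fixed.

**The second bound.** Let $m>\binom{n-g+1}2$. For almost all $(B_0,G_0)$, the real map

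$$
(d,h)\mapsto\sum_jd_jl_j^2+\sum_ah_a^2
$$

has constant rank near the true value, at which $d=(1,\dots,1)$. The quotient $R_2/HR_1$ has dimension $\binom{n-g+1}2$, so the squares $l_j^2$ are dependent modulo $HR_1$. The kernel of the differential thus contains a vector with non-zero $d$-component, and the fibre contains a curve along which $d$ varies.

Along this curve, replace $l_j$ by $d_j^{1/2}l_j$, $\gamma_j$ by $d_j^{-3/2}\gamma_j$, and $M_{jk}$ by $M_{jk}/(d_jd_k)$. All three cumulants in (1) stay fixed, while $B$ varies. ∎
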